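# From Co-occurrence Counts to Hyperedges: Sampling Bounded-Degree Hypergraphs and its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Kleinberg reconstruct a hypergraph from its projected graph by drawing a limited number of candidate cliques and classifying them. We ask how many candidates any such method needs in the worst case when it is also given edge multiplicities and node degrees. For hypergraphs with $m$ hyperedges and maximum degree $d$, we answer this up to a factor $O((\log\log d)^3)$ in the exponent. (1) For all large $d$, we construct a domain on which collecting any fixed fraction of the hyperedges requires $m\cdot2^{\Omega(d\log^2d/(\log\log d)^3)}$ candidates, even with unlimited training data. Projective planes force only $m\cdot2^{\Theta(d\log d)}$. (2) We give a deterministic sampler that collects any fixed fraction below 1 with $m\cdot2^{O(d\log^2d)}$ candidates. It needs no training and no bound on hyperedge sizes.

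## 1 Introduction

Group interactions are often recorded only through the pairs they contain. To undo this projection, Wang & Kleinberg (2024) use two stages: a *clique sampler* draws candidates within a budget, and a classifier selects among them. A hyperedge missed by the sampler is lost for good. Their Theorem 4 shows that, on the training hypergraph, their sampler is within a factor $1-1/e$ of the best sampler of the same form and budget. It does not say how large the budget must be.

Their appendix considers two kinds of extra help, edge multiplicities and node degrees, and leaves further study of multiplicities open. Two elementary examples show what is at stake.

- **Without multiplicities.** Split $3t$ nodes at random into three equal parts, and take the three unions of two parts as hyperedges. Every degree is 2 and the projection is complete. A given set is a hyperedge with probability at most $3/\binom{3t}{t}$, so no budget depending only on $m$ and $d$ suffices.
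- **With multiplicities and degrees.** Randomly relabel a projective plane of the largest prime order $q<d$. All multiplicities are 1 and all degrees are $q+1$. A given set is a hyperedge with probability at most $(q^2+q+1)/\binom{q^2+q+1}{q+1}=2^{-(1+o(1))d\log d}$.

With this extra help, two questions remain. **(Q1)** Are there hypergraphs of degree $d$ much harder to sample than projective planes? **(Q2)** Does any number of candidates per hyperedge that depends only on $d$ suffice? We answer both affirmatively, with nearly matching exponents.

**Previous work.** Recovery guarantees mostly concern random hypergraphs, with fixed hyperedge sizes (Bresler et al., 2024; 2025; Morgan & Guo, 2026) or fixed node degree (Chen et al., 2022). Kirkland (2018) and LaRock & Lambiotte (2025) study distinct hypergraphs with the same co-occurrence counts.

The closest worst-case work is on partitioning a weighted graph into $m$ cliques (Feldmann et al., 2020; Jain et al., 2022). Those algorithms find one consistent decomposition, which need not share any hyperedge with the true one. We borrow their use of a row basis. To our knowledge, neither a budget per hyperedge depending only on $d$ nor a lower bound beyond $2^{O(d\log d)}$ was known. Appendix B credits the other tools.

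## 2 Preliminaries

**Hypergraph.** A hypergraph $\mathcal H=(V,\mathcal E)$ has $m$ distinct nonempty hyperedges. The degree of a node is the number of hyperedges containing it.

**Co-occurrence Matrix.** Let $M=\sum_{E\in\mathcal E}\mathbf 1_E\mathbf 1_E^\top$. Its off-diagonal entries are the edge multiplicities of the projected graph, and its diagonal entries are the degrees. We write $M_W$ for the principal submatrix on $W\subseteq V$.

**Sampler.** A sampler is any procedure, possibly randomized, that reads $M$ and returns a list $\mathcal R$ of node sets. Its *budget* bounds $|\mathcal R|$. Its *recall* is $|\mathcal R\cap\mathcal E|/m$, and its *Jaccard score* is $|\mathcal R\cap\mathcal E|/|\mathcal R\cup\mathcal E|$. In the learning-based setting, $\mathcal H$ is drawn from a distribution $\mathcal D$ (the domain), and the sampler also sees independent draws from $\mathcal D$.

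**Notation.** Logarithms are base 2, $H_r=\sum_{i\le r}1/i$, and $\preceq$ is the positive semidefinite order.

## 3 Analysis of the Sampling Budget

**Hypergraphs that are harder than projective planes (Q1)**

**Theorem 1.** *There is a constant $c>0$ such that, for all sufficiently large $d$, there is a distribution $\mathcal D$ with the following properties.*

**I.** *Its hypergraphs are mutually isomorphic, have maximum degree at most $d$, and share one co-occurrence matrix.*

**II.** *If $m$ is their number of hyperedges, every sampler with budget*
$$m\cdot2^{\,c\,d\log^2d/(\log\log d)^3}$$
*has expected recall at most $1/\log d$ on $\mathcal D$, even if it knows $\mathcal D$.*

By Property I, training and query hypergraphs agree on every structural statistic, including Wang and Kleinberg's $\rho(n,k)$. Their alignment assumption therefore holds exactly.

The construction divides the nodes into *tracks*. Most hyperedges take one node from every track, and each track is shifted by a secret random amount. A small fraction of auxiliary hyperedges makes $M$ independent of the shifts.

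The tracks form $\Theta(\log d/(\log\log d)^3)$ classes. Class $j$ has $\alpha_j$ tracks with about $b_j$ secret bits each, where $\alpha_jb_j=\Theta(d\log d)$. Each class thus hides as much as a projective plane, up to a constant factor, and costs its own nodes degree $\Theta(d)$. The difficulty is to make it cost the nodes of other classes much less. The *hub gadget* of Lemma 5 does this, so that the hidden information adds up over the classes while the degree stays $O(d)$.

## 4 A Nearly Optimal Sampler

**Overview.** We now address **(Q2)**. Large hyperedges can give a node arbitrarily many neighbors, so a local search of the projection is not enough. We instead truncate the spectrum of $M$ at $O(d)$ scales. Each truncation defines a graph whose degree is bounded independently of $|V|$, and we search these graphs.

### 4.1 Closeness and Skeletons

Fix $d\ge2$ and $0<\eta\le1/2$, and put $K=\lceil20d^2/\eta\rceil$. Let $B\subseteq V$ index a row basis of $M$. For positive semidefinite $A$, define
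$$f_R(A)=RA(A+RI)^{-1},\qquad F_i=f_{K^{2i}}(M_B)\quad(1\le i\le12d).$$

Distinct nodes $u,v\in B$ are *$i$-close* if $F_j(u,v)\ge1/4$ for some $j\le i$. For $t\ge2$, put $i(t)=\lceil12d/(t-1)\rceil$. A *skeleton* is a sequence $v_1,\dots,v_a$ in $B$, with $1\le a\le12d$, in which every $v_t$ with $t\ge2$ is $i(t)$-close to an earlier node.

### 4.2 The Sampler

**Algorithm 1.** For every skeleton:

1. Let $W$ consist of its nodes and all nodes that are 1-close to one of them.
2. List all $S\subseteq W$ with $\mathbf 1_S\mathbf 1_S^\top\preceq M_W$.
3. For each such $S$, find the vector in the column space of $M$ that equals $\mathbf 1_S$ on $B$. If it is a nonzero 0/1 vector, output its support.

**Theorem 2.** *Given the co-occurrence matrix of any hypergraph with $m$ hyperedges and maximum degree at most $d$, Algorithm 1 outputs at most $m\,(d/\eta)^{O(d\log d)}$ sets and has recall at least $1-\eta$. It runs in time $|V|^{O(1)}(d/\eta)^{O(d\log d)}$.*

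With $\eta=1/2$, the list itself has Jaccard score at least $2^{-O(d\log^2d)}$, whatever the number and sizes of the hyperedges. The two theorems together give the following.

**Corollary 3.** *Let $\beta(d)$ be the infimum of all $\beta$ such that some sampler with budget $\beta m$ has expected recall at least $1/2$ on every hypergraph of maximum degree at most $d$. Then*
$$\Omega\!\left(\frac{d\log^2d}{(\log\log d)^3}\right)\le\log\beta(d)\le O(d\log^2d).$$

## 5 Conclusion

Given multiplicities and degrees, constant recall at maximum degree $d$ takes $2^{d(\log d)^{2+o(1)}}$ candidates per hyperedge in the worst case. Training cannot lower this exponent, and an untrained sampler attains it. Appendix C lists what remains open.

# Appendix

## A Proofs for Sections 3 and 4

### A.1 Proof of Theorem 1

Throughout, $d$ is sufficiently large and $o(\cdot)$ refers to $d\to\infty$.

**Parameters.** Put $\ell=\log\log d$, $\tau=\lceil8\ell^3\rceil$ and $\Lambda=2^\tau$. Then $\Lambda$ exceeds every fixed power of $\log d$, and $\Lambda=d^{o(1)}$.

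- Let $Q$ be the largest power of two at most $d/5$, and let $J=\lfloor(\log Q)/(8\tau)\rfloor$. Then $\Lambda^J\le Q^{1/8}$ and $J=\Theta(\ell^{-3}\log d)$.
- Let $r$ be the largest integer with $N:=r!\le Q^{1/8}$, and let $k=\lceil\log N\rceil$. Then $r\le k\le\min(r\log r,\log d)$. Since $(r+1)N>Q^{1/8}$, we have $k=\Theta(\log d)$.
- Let $n_0$ be the largest power of two at most $Q/(rN)$. For $1\le j\le J$, put
$$n_j=n_0\Lambda^{-j},\qquad\alpha_j=Nn_j,\qquad b_j=kr\Lambda^j.$$
- For $1\le t\le J$, let $s_t$ be the largest power of two at most $t\tau/2$.

These definitions give
$$Qk/2<\alpha_jb_j\le Qk,\qquad\sum_j\alpha_j\le Q/\Lambda,\qquad n_j\ge\sqrt Q,\qquad b_J\le Q^{1/4}.\tag{1}$$
Each $n_j$ is a power of two. Each $s_t$ is a power of two at most $\Lambda$, so both $k$ and $rs_t$ divide every $b_j$.

**Tracks and profiles.** Let $Z$ be the additive group $\mathbb F_Q\oplus\mathbb F_2^{b_J}$. Let $U_h=\mathbb F_Q\oplus\mathbb F_2^h$ be its subgroup on the first $h$ binary coordinates. The set of tracks is $T=T_1\sqcup\dots\sqcup T_J$, where class $T_j$ has size $\alpha_j$. The node set is $T\times Z$.

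Every family of hyperedges below is invariant under adding one element of $Z$ to all nodes. The number of its hyperedges containing $(x,z)$ and $(x',z')$ is therefore a function of $z-z'$, which we call its *profile* on $x,x'$. Profiles add when families are combined.

Let $U_0\subseteq U\subseteq U'$ be subgroups of $Z$. A family *fills* $(U,U')$ on two distinct tracks if its profile on them is the indicator of $U'\setminus U$. Each gadget below uses only the tracks named in its statement.

**Lemma 4 (pair and line gadgets).**

*(a) On two tracks, some family fills $(U,U')$ with all degrees equal to $\log[U':U]$.*

*(b) If $[U':U]=2^k$, then on $N$ tracks some family fills $(U,U')$ on every pair, with all degrees below $2N$.*

*Proof.* (a) Take a chain of subgroups $U=V_0\subset\dots\subset V_e=U'$ with steps of index two. For each $i$ and each coset $C\in Z/V_{i-1}$, use the hyperedge
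$$(\{x\}\times C)\cup\big(\{x'\}\times((C+V_i)\setminus C)\big).$$
Step $i$ adds one to each degree and fills $(V_{i-1},V_i)$.

(b) Identify $U'/U$ with $\mathbb F_{2^k}$, and give the tracks distinct labels $\lambda_x$ in this field. For every nonzero $a\in\mathbb F_{2^k}$ and every $C\in Z/U$, use the hyperedge $\bigcup_x\{x\}\times(C+a\lambda_x)$. For $x\ne x'$, the difference $a(\lambda_x-\lambda_{x'})$ takes each nonzero value once. The degrees are $2^k-1<2N$. ∎

For $0\le p<r$, a *$p$-team* consists of the $r-p$ permutations of $[r]$ obtained from one permutation by cyclically rotating its last $r-p$ entries. For each $p$, the $p$-teams partition the $N$ permutations.

Let $\Gamma$ be the graph joining two permutations when they share a team. Its maximum degree is at most $r^2/2$. Adjacent permutations share exactly one team, because $p$ must be the length of their longest common prefix.

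**Lemma 5 (hub gadget).** *Suppose $[U':U]=2^{rs}$ for an integer $s\ge1$. Let $Y$ be a nonempty set of tracks (the hub), and label $N$ other tracks (the spokes) by the permutations of $[r]$. There is a family with the following properties.*

*(i) It fills $(U,U')$ on every hub–spoke pair and on every pair of spokes adjacent in $\Gamma$. Its profile on other pairs of distinct spokes is zero.*

*(ii) Its profile on two hub tracks is invariant under translation by $U$.*

*(iii) Hub nodes have degree $NH_r$, and spoke nodes have degree at most $rs(2^s+r^2)$.*

*Proof.* Write $U'/U=A_1\oplus\dots\oplus A_r$ with $|A_i|=2^s$. For $S\subseteq[r]$, let $U(S)\subseteq U'$ be the preimage of $\bigoplus_{i\in S}A_i$. We abbreviate $S\cup\{i\}$ as $S+i$.

All members $\pi$ of a $p$-team have the same set $S=\{\pi(1),\dots,\pi(p)\}$, and their entries $\pi(p+1)$ are distinct. For every team and every $C\in Z/U(S)$, use the hyperedge
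$$(Y\times C)\ \cup\bigcup_{\pi\text{ in the team}}\{\pi\}\times\Big(\big(C+U(S+\pi(p+1))\big)\setminus C\Big).\tag{2}$$

On a hub track and a spoke $\pi$, the $p$-team of $\pi$ fills $(U(S),U(S+\pi(p+1)))$. Summing over $p$ fills $(U,U')$. On two hub tracks, each team contributes the indicator of $U(S)\supseteq U$, which proves (ii).

Now let $\pi,\pi'$ be distinct members of a $p$-team, with next entries $i\ne i'$. The nodes $(\pi,z)$ and $(\pi',z')$ lie in (2) exactly when, modulo $U(S)$, $z$ and $z'$ differ from $C$ by nonzero elements of $A_i$ and $A_{i'}$ respectively. The difference $z-z'$ determines these two elements, so at most one $C$ works. The profile is therefore the indicator of
$$D=U(S+i+i')\setminus\big(U(S+i)\cup U(S+i')\big).$$

Since $U(S+i)\cap U(S+i')=U(S)$, the complement of $D$ in $U'\setminus U$ is the disjoint union of
$$U(S+i)\setminus U,\qquad U(S+i')\setminus U(S),\qquad U'\setminus U(S+i+i').$$
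Add the three corresponding pair gadgets on $\pi,\pi'$. This proves (i), and adds $(p+1)s+s+(r-p-2)s=rs$ to the degrees on these two spokes.

A hub node lies in one hyperedge per team, and there are $\sum_pN/(r-p)=NH_r$ teams. A spoke node lies in $r(2^s-1)$ hyperedges of the form (2), and in $rs$ more for each neighbor in $\Gamma$. This proves (iii). ∎

We now build a hypergraph in three steps. To *tile* an interval $[h,h']$ with a gadget of index $2^w$, where $w$ divides $h'-h$, means to use it for each of $(U_h,U_{h+w}),\dots,(U_{h'-w},U_{h'})$.

**Step 1: core hyperedges.** By (1), we can give all tracks distinct labels $\lambda_x\in\mathbb F_Q=U_0$. For every $a\in\mathbb F_Q$ and $z\in Z$, add the *core* hyperedge
$$\{(x,z+a\lambda_x):x\in T\}.$$
There are $Q|Z|$ of these. They give every node degree $Q$, and their profile on distinct tracks is the indicator of $U_0$.

**Step 2: pairs in different classes.** Class $T_j$ supplies the spokes for the following hubs:

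- each singleton $\{y\}$ with $y\in T_g$ and $g>j$, with interval $[0,b_j]$ and $s=s_{g-j}$;
- each whole class $T_g$ with $g<j$, with interval $[b_g,b_j]$ and $s=s_{j-g}$.

There are at most $2\alpha_j/\Lambda+J\le3\alpha_j/\Lambda$ such hubs.

Identify $T_j$ with $[N]\times\mathbb F_{n_j}$, and choose distinct $\mu_1,\dots,\mu_N\in\mathbb F_{n_j}$. A *line* of slope $a$ is a set of tracks $\{(i,u+a\mu_i):i\in[N]\}$, where $a,u\in\mathbb F_{n_j}$. The $n_j$ lines of each slope partition $T_j$. Two distinct tracks lie on exactly one line if their first coordinates differ, and on none otherwise.

Sauer & Spencer (1978) proved that two $N$-vertex graphs with maximum degrees $\Delta_1,\Delta_2$ can be placed edge-disjointly on $N$ vertices whenever $2\Delta_1\Delta_2<N$. Applying this repeatedly gives at least $N/r^4$ edge-disjoint copies of $\Gamma$ on $[N]$. We can therefore assign each hub a slope and a copy of $\Gamma$, so that hubs with the same slope get edge-disjoint copies. The number of slopes used is at most
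$$3n_jr^4/\Lambda+1\le4n_jr^4/\Lambda<n_j.$$

For each hub and each line of its slope, tile the hub's interval with hub gadgets. The spokes are the tracks of the line, labelled through their first coordinates according to the hub's copy of $\Gamma$. Two tracks of $T_j$ are then adjacent spokes for at most one hub.

**Step 3: pairs in the same class.** On every line of unused slope in $T_j$, tile $[0,b_j]$ with line gadgets. For each pair of tracks in $T_j$ that is not on such a line, add one pair gadget:

- If they are adjacent spokes for a hub with interval $[h,b_j]$, fill $(U_0,U_h)$. This adds nothing when $h=0$.
- Otherwise, fill $(U_0,U_{b_j})$.

**Lemma 6.** *For distinct tracks $x\in T_j$ and $x'\in T_g$ with $j\le g$, the total profile is invariant under translation by $U_{b_g}$. No hyperedge is repeated.*

*Proof.* Suppose $j<g$. Step 1 contributes the indicator of $U_0$. The hub $\{x'\}$, with spokes in $T_j$, fills $(U_0,U_{b_j})$. The hub $T_j$, with spokes in $T_g$, fills $(U_{b_j},U_{b_g})$. No other gadget meets both tracks, so the total is the indicator of $U_{b_g}$.

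Suppose $j=g$. Step 1, Step 3 and the gadgets having both tracks as spokes together contribute the indicator of $U_{b_j}$. All other contributions come from gadgets with hub $T_j$. Their intervals start at $b_j$, so Lemma 5(ii) gives the invariance.

Every hyperedge meets at least two tracks. Profiles between classes are at most 1, so a hyperedge meeting two classes is not repeated. The hyperedges lying inside $T_j$ all contribute to the indicator of $U_{b_j}$ just described, so they are not repeated either. ∎

**Lemma 7.** *Every node has degree at most $5Q\le d$.*

*Proof.* Fix a node of class $j$. We bound its five kinds of incidences using (1).

1. *Core hyperedges* contribute $Q$.
2. *Line gadgets* contribute at most $n_j\cdot(b_j/k)\cdot2N\le2Q$.
3. *Pair gadgets of Step 3* involve at most $n_j+4\alpha_jr^4/\Lambda$ other tracks, and cost at most $b_j$ each. The total is at most $Qk(1/N+4r^4/\Lambda)=o(Q)$.
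4. *As a spoke*, the node gets at most $b_j(2^{s_t}+r^2)\le2b_j\Lambda^{t/2}$ from a hub in a class $g$ with $|g-j|=t$. The total is at most
$$2b_j\Big(\sum_{t\ge1}\alpha_j\Lambda^{-t/2}+J\Lambda^{J/2}\Big)\le\frac{4Qk}{\sqrt\Lambda}+2JQ^{1/4+1/16}=o(Q).$$
5. *As a hub node*, it belongs to exactly one hub with spokes in $T_g$ for each $g\ne j$. With $t=|g-j|$, this hub contributes at most
$$n_g\cdot\frac{b_g}{rs_t}\cdot NH_r\le\frac{QkH_r}{rs_t}\le\frac{4QH_r\log r}{t\tau}.$$
The sum over $g$ is at most $8QH_JH_r(\log r)/\tau$. Since $r,J\le\log d$, each of $H_J$, $H_r$ and $\log r$ is at most $\ell$. The sum is thus at most $Q$.

The degree is therefore at most $4Q+o(Q)$. ∎

**The distribution.** For each $j$ and each $x\in T_j$, choose $\theta_x\in U_{b_j}$ uniformly and independently. Let $\mathcal D$ be the law of the hypergraph after relabelling $(x,z)$ as $(x,z+\theta_x)$.

Entries of $M$ within one track, including the diagonal, are unchanged because the shifts cancel. Entries between tracks are unchanged by Lemma 6. Together with Lemma 7, this proves Property I.

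Each non-core hyperedge contains a set $\{x\}\times C$ with $C$ a coset of $U_0$, so it has at least $Q$ nodes. There are at most $5Q|T||Z|$ incidences in total. The number of non-core hyperedges is therefore at most
$$5|T||Z|\le5Q|Z|/\Lambda\le5m/\Lambda.$$

A core hyperedge has one node in each track, so its image determines all the shifts. There are $Q^22^{b_J}$ core hyperedges. By a union bound and (1), a fixed node set is the image of one of them with probability at most
$$Q^22^{b_J}\prod_j\big(Q2^{b_j}\big)^{-\alpha_j}\le2^{\,b_J-JQk/2}\le2^{-2\varphi},\qquad\text{where }\varphi=JQk/8.$$

The input $M$ is constant, and training data are independent of the query. The sampler's list is therefore independent of the shifts. With budget $m2^\varphi$, its expected recall is at most $5/\Lambda+2^{-\varphi}\le1/\log d$. Since $\varphi=\Theta(\ell^{-3}d\log^2d)$, Property II follows. ∎

### A.2 Proof of Theorem 2

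**Reduction to the basis.** The column space of $M$ is spanned by the vectors $\mathbf 1_E$, so $n:=|B|\le m$. Every row of $M$ is a combination of the rows in $B$. Hence every vector in the column space is determined by its coordinates in $B$.

In particular, the *traces* $E\cap B$ are distinct and nonempty, and Step 3 of Algorithm 1 recovers $E$ from its trace. It remains to show that Step 2 lists most traces and few sets overall. At most $dn/y$ traces have more than $y$ nodes, because there are at most $dn$ incidences on $B$.

**Properties of $f_R$.** Let $0\preceq A\preceq A'$. Comparing eigenvalues gives
$$(1-\|A\|/R)A\preceq f_R(A)\preceq A,\qquad0\preceq f_R(A)\preceq RI.\tag{3}$$
We can also write $f_R(A)=RI-R^2(A+RI)^{-1}$. Inversion reverses the order of positive definite matrices, and
$$f_R(A')-f_R(A)=R^2(A+RI)^{-1}(A'-A)(A'+RI)^{-1}.$$
Consequently,
$$0\preceq f_R(A')-f_R(A)\preceq RI,\qquad\operatorname{tr}\big(f_R(A')-f_R(A)\big)\le R\cdot\operatorname{rank}(A'-A).\tag{4}$$

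**Lemma 8.** *Each node is $i$-close to at most $K^{3i}$ nodes.*

*Proof.* By (3),
$$\sum_vF_j(u,v)^2=(F_j^2)(u,u)\le K^{2j}F_j(u,u)\le dK^{2j}.$$
So row $u$ of $F_j$ has at most $16dK^{2j}$ entries that are at least $1/4$. Summing over $j\le i$ gives at most $32dK^{2i}\le K^{3i}$. ∎

Let $M_i$ be the sum of $\mathbf 1_S\mathbf 1_S^\top$ over the traces $S$ with $|S|\le K^{2i-1}$. Define
$$P_i=F_i-(1-d/K)M_i.$$
Call a trace *good* if it has at most $K$ nodes and each of its nodes $v$ satisfies $\sum_{i=1}^{12d}P_i(v,v)\le3d$.

**Lemma 9.** *Every $P_i$ is positive semidefinite, and at least $(1-\eta)m$ traces are good.*

*Proof.* The matrix $M_i$ is nonnegative with row sums at most $dK^{2i-1}$, so $\|M_i\|\le dK^{2i-1}$. By (4) and (3),
$$F_i\succeq f_{K^{2i}}(M_i)\succeq(1-d/K)M_i.$$

Next put $D_i=F_i-f_{K^{2i}}(M_{i+1})$. The matrix $M_B-M_{i+1}$ has rank at most $dn/K^{2i+1}$. By (4), $D_i\succeq0$ and $\operatorname{tr}D_i\le dn/K$. By (3), $F_i\preceq M_{i+1}+D_i$, and so
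$$P_i(v,v)\le M_{i+1}(v,v)-M_i(v,v)+d^2/K+D_i(v,v).$$

Sum this over $i\le12d$. The differences telescope to at most $d$, and $12d^3/K\le d$. So a node violates the bound $3d$ only if $\sum_iD_i(v,v)>d$. By the bound on $\operatorname{tr}D_i$, at most $12dn/K$ nodes do so, and they lie in at most $12d^2n/K$ traces.

At most $dn/K$ further traces have more than $K$ nodes. The total is at most $13d^2m/K\le\eta m$. ∎

**Lemma 10.** *Every set $A$ of $t\ge2$ nodes of a good trace contains an $i(t)$-close pair.*

*Proof.* Suppose not. For $j\le i(t)$ and distinct $u,v\in A$, we have $F_j(u,v)<1/4$. The trace has at most $K$ nodes, so $M_j(u,v)\ge1$. Hence $P_j(u,v)<-1/4$. Since $\mathbf 1_A^\top P_j\mathbf 1_A\ge0$,
$$\sum_{v\in A}P_j(v,v)>t(t-1)/4.$$
Summing over $j\le i(t)$ gives a total greater than $i(t)\,t(t-1)/4\ge3dt$. But the diagonal entries are nonnegative and the trace is good, so this total is at most $3dt$. ∎

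**Recall.** Let $S$ be a good trace, and let $A$ be a maximal subset of $S$ with no 1-close pair. Since $i(12d+1)=1$, Lemma 10 gives $1\le|A|\le12d$.

Order $A$ from the back. While $t\ge2$ nodes remain, use Lemma 10 to choose an $i(t)$-close pair among them, name one member $v_t$, and remove it. The result is a skeleton. By maximality of $A$, its set $W$ contains $S$. Also $\mathbf 1_S\mathbf 1_S^\top\preceq M_W$, because the left side is one of the summands of $M_W$. So Step 2 lists $S$, and Lemma 9 gives recall at least $1-\eta$.

**Budget.** We have
$$\sum_{t=2}^{12d}i(t)\le12d(1+H_{12d})=O(d\log d).$$
By Lemma 8, the number of skeletons is therefore at most
$$12d\cdot n\prod_{t=2}^{12d}(t-1)K^{3i(t)}\le mK^{O(d\log d)}.$$
For each skeleton, $|W|\le12d(1+K^3)\le K^4$.

Suppose the family listed in Step 2 shatters $X\subseteq W$, meaning that its intersections with $X$ include every subset of $X$. Take any $\sigma\in\{\pm1\}^X$, extended by zero to $W$. Some listed $S$ meets $X$ exactly in the larger sign class of $\sigma$, and then
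$$|X|^2/4\le(\sigma^\top\mathbf 1_S)^2\le\sigma^\top M_W\sigma.$$
The average of the right side over $\sigma$ is $\operatorname{tr}M_X\le d|X|$. Hence $|X|\le4d$.

By the Sauer–Shelah lemma (Sauer, 1972), a family of subsets of $W$ that shatters no set larger than $4d$ has at most $(|W|+1)^{4d}=K^{O(d)}$ members. The total output is thus at most $mK^{O(d\log d)}=m(d/\eta)^{O(d\log d)}$.

**Complexity.** The condition in Step 2 passes to principal submatrices. We can therefore build the sets one coordinate at a time and discard partial choices that violate it. The bound just proved applies at every stage. All remaining operations are rational linear algebra on numbers with polynomially many bits in $|V|$ and $d\log K$. Since $n\le|V|$, the stated running time follows. ∎

## B Additional Related Work

The core hyperedges, the lines and the line gadget are standard transversal designs over finite fields. The pair gadget is the usual halving decomposition of the inequality relation.

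The map $f_R(A)$ is the parallel sum of $A$ and $RI$ (Anderson & Duffin, 1969). At a single scale, the positivity argument in Lemma 10 is of the kind used for Fisher's inequality and for equidistant set systems (Deza, 1974). The shattering bound is the classical margin argument for VC dimension (Vapnik, 1998).

We do not know of earlier uses of the hub gadget, the combination of classes with different depths, or the summation over scales in Lemmas 9 and 10.

## C Limitations and Future Work

**The remaining gap.** The exponents in Corollary 3 differ by a factor of order $(\log\log d)^3$. Both bounds are asymptotic, and their constants are far from practical.

**Assumptions.** Theorem 2 uses the diagonal of $M$ and a bound on the maximum degree. We have not proved it for multiplicities alone.

**Jaccard score.** Theorem 1 concerns recall. It does not give a comparable bound on the Jaccard score, because a method could output a few easily found auxiliary hyperedges. For the best worst-case expected Jaccard score, Theorem 2 gives a lower bound of $2^{-O(d\log^2d)}$, and projective planes give an upper bound of $2^{-(1+o(1))d\log d}$. We leave this gap open.
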